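# Typical Face Numbers of Random Polytopes Beyond the Reconstruction Limit of Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the image of the standard simplex or the cross-polytope of $\mathbb R^N$ under a rotationally invariant $P\times N$ random matrix of full rank, in the limit $P/N\to\alpha\in(0,1)$. We prove that the number of faces of any given dimension, divided by its expectation, converges to one in mean, uniformly in that dimension. This covers the whole range beyond the weak threshold, up to the facets, where only an exponentially small fraction of the faces survives. Consequently, for signals with uniformly random support and signs, the success probability of $L_1$-reconstruction with one typical matrix equals the ensemble average up to a factor $1+o(1)$, even in the failure phase. For Gaussian matrices, we also show that the volume of these polytopes is asymptotically log-normal in the same limit.

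## I. Introduction

Consider a vector $x^0\in\mathbb R^N$ with $k$ nonzero entries, observed through $y=Fx^0$, where $F$ is a $P\times N$ matrix and $P<N$. The $L_1$-reconstruction minimizes $\|x\|_1$ subject to $Fx=y$. The support and signs of $x^0$ specify a face of the cross-polytope with $k$ vertices. For $F$ in general position, reconstruction is exact if and only if $F$ maps this face to a face of the image polytope [2], [3]. The number $Z_k$ of faces with $k$ vertices therefore counts the sign patterns that $F$ can recover. With the simplex in place of the cross-polytope and a Gaussian $F$, the image is the classical Gaussian polytope.

Much is known about the average of $Z_k$. Affentranger and Schneider expressed it through internal and external angles [4], and Baryshnikov and Vitale related random projections to Gaussian samples [5]. Vershik and Sporyshev [6], Donoho [2], and Donoho and Tanner [7] analyzed the limit $P/N\to\alpha$, $k/N\to\rho$. They found a critical density $\rho_c(\alpha)$ below which almost all faces survive. Expected facet numbers in growing dimension are studied further in [8]–[10]. For fixed $P$, laws of large numbers and central limit theorems are available [11], [12].

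Kabashima, Wadayama and Tanaka [1] derived the critical density of $L_1$-reconstruction by the replica method for rotationally invariant matrices. They suggested that this method could serve combinatorial geometry more widely. The replica method is designed to compute typical values, whereas the angle formulas give averages. Below $\rho_c$ the two agree trivially, because $\mathbb EZ_k$ is close to the largest possible value of $Z_k$. Above $\rho_c$, each face survives with exponentially small probability, and rare matrices could dominate the average. To our knowledge, it has not been shown in this range that a typical polytope has even $e^{-o(N)}$ times the expected number of facets.

We settle this question with relative error tending to zero. For both polytopes, every rotationally invariant ensemble of full rank, and $P/N\to\alpha\in(0,1)$, we prove
$$
\max_{1\le k\le P}\ \mathbb E\left|\frac{Z_k}{\mathbb EZ_k}-1\right|\longrightarrow0. \tag{1}
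$$

The proof is a truncated second moment computation and uses no replica assumption. Its general plan follows Subag's treatment of critical points in spherical spin glasses [13] and the work of Aubin, Perkins and Zdeborová on symmetric perceptrons [14]. The passage from faces to angles uses Grünbaum's Grassmann angles [15], and one lemma adapts a coupling of Hájek [16]. The main new ingredients are a bound on the pair correlation of facets together with their internal angles (Lemma 2) and an exact inequality for one coordinate (Lemma 3).

Section II defines the model, and Section III carries out the second moment analysis. Section IV derives the theorems and discusses them. Section V is a summary.

## II. Model definition

Let $\mathcal P_1=\mathrm{conv}\{e_1,\dots,e_N\}$ and $\mathcal P_2=\mathrm{conv}\{\pm e_1,\dots,\pm e_N\}$. Fix $\nu\in\{1,2\}$, and let $\mathfrak G$ be the group of permutations ($\nu=1$) or signed permutations ($\nu=2$) of the coordinates. Put $K=F\mathcal P_\nu$, and let $Z_k=Z_k(F)$ be its number of $(k-1)$-dimensional faces.

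As in [1], we take $F=UDV^{\rm T}$ of rank $P$, where $V$ is uniform on the orthogonal group and independent of $(U,D)$. The combinatorial type of $K$ depends only on the row space of $F$, which is uniform. We may therefore assume that $F$ has independent standard Gaussian entries. Almost surely, $K$ is simplicial, and a face $S$ of $\mathcal P_\nu$ with at most $P$ vertices maps to a face of $K$ exactly when its normal cone $\mathcal N_S$ meets the row space nontrivially [4].

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put $\mathcal Q=1-\Phi$ and $R=\mathcal Q/\varphi$. Let $I_1(h)=(-\infty,h]$ and $I_2(h)=[-h,h]$, and let $\Phi_\nu(h)$ be the Gaussian measure of $I_\nu(h)$. For $0<\rho\le\alpha<1$, define $\tau>0$, $s\ge0$ and $\theta_*$ by
$$
\alpha\tau\,\Phi_\nu(\tau)=(1-\alpha)\,\nu\varphi(\tau),\qquad sR(s)=1-\frac\rho\alpha,\qquad \theta_*=\frac s\tau. \tag{2}
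$$
The function $sR(s)=\int_0^\infty e^{-t-t^2/(2s^2)}dt$ increases from $0$ to $1$. Hence $\theta_*$ increases with $\alpha$ and decreases with $\rho$.

The critical density $\rho_c(\alpha)$ is the solution of $\theta_*=1$. Equivalently, it satisfies $\alpha=\rho+(1-\rho)\nu\mathcal Q(\tau)$, which for $\nu=2$ is the relation in [1]. It is known [2], [6], [7] that
$$
\mathbb EZ_k\Big/\nu^k\binom Nk\to1\qquad\text{if } k/N\to\rho<\rho_c(\alpha). \tag{3}
$$
In our parametrization, (3) also follows from the approximate kinematic formula of [17]. Indeed, the statistical dimension of the tangent cone at $S$ is at most $k(1+\tau^2)+(N-k)\nu\,\mathbb E(z-\tau)_+^2$, with $z$ standard normal. This bound increases with $k$ and equals $\alpha N$ at $k=\rho_cN$.

For $\theta\in[0,1]$, put
$$
\kappa(\theta)=\frac{\varphi(\theta\tau)-\theta\tau\mathcal Q(\theta\tau)}{\tau},\qquad
g_*=\Phi_\nu(\tau)+\frac{\nu\varphi(\tau)}\tau=1+\nu\kappa(1),
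$$
$$
\psi_\theta=\ln g_*-\rho\ln\kappa(\theta)-(\alpha-\rho)\ln\theta. \tag{4}
$$
For $\rho\ge\rho_c(\alpha)$, set $\psi=\psi(\alpha,\rho)=\psi_{\theta_*}$, with $0\ln0=0$. We have $\kappa>0$ and $\kappa'(\theta)=-\mathcal Q(\theta\tau)$. By (2), $\psi_\theta$ is stationary at $\theta_*$ when $\theta_*>0$. When $\theta_*=0$, it tends to $\psi$ as $\theta\downarrow0$.

Below, $|\cdot|$ is the Euclidean norm, $\Pi_E$ is the orthogonal projection onto $E$, and $\varphi_m(u)=(2\pi)^{-m/2}e^{-|u|^2/2}$. Constants $c,C>0$ do not depend on $N$.

## III. Second moment analysis

Throughout this section, $F$ is Gaussian, $P/N\to\alpha\in(0,1)$, and $k/N\to\rho\in[\rho_c(\alpha),\alpha]$. Thus $\theta_*\in[0,1]$.

Let $A_k$ be the sum, over all facets of $K$, of the internal angles of the facet at its faces with $k$ vertices. Angles are normalized so that the full angle is one. This section proves the following.

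**Proposition 1.** *Under these assumptions, $\mathbb E|A_k/\mathbb EA_k-1|\to0$.*

### A. The first moment

Let $G$ be a face of $\mathcal P_\nu$ with $P$ vertices $\epsilon_ie_i$, and let $S\subset G$ have $k$ vertices. We use the same letters for their index sets. The direction space of $G$, its normal cone, and its tangent cone at $S$ are
$$
\begin{aligned}
E=E_G&=\Big\{w:\ \mathrm{supp}\,w\subset G,\ \textstyle\sum_{i\in G}\epsilon_iw_i=0\Big\},\\
\mathcal N_G&=\{v:\ \text{for some }h,\ \ \epsilon_iv_i=h\ (i\in G),\ \ v_i\in I_\nu(h)\ (i\notin G)\},\\
\mathcal T_{S,G}&=\{w\in E:\ \epsilon_iw_i\ge0\ (i\in G\setminus S)\}.
\end{aligned}
$$
Let $\gamma$ be the Gaussian measure of $\mathcal N_G$ in $E^\perp$, and $\beta$ that of $\mathcal T_{S,G}$ in $E$. If $J_G$ is the $(P-1)$-dimensional Jacobian of $F$ on $E$, then
$$
A_k=\sum_{S\subset G}\ \sum_{\lambda\in\mathbb S^{P-1}:\,F^{\rm T}\lambda\in\mathcal N_G}
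J_G\int_{\mathcal T_{S,G}}\varphi_{P-1}(Fw)\,dw. \tag{5}
$$

Apply the weighted Kac–Rice formula [18, Ch. 6] to $\lambda\mapsto\Pi_EF^{\rm T}\lambda$, whose Jacobian at a zero is $J_G$. In a basis beginning with $\lambda$, write $F^{\rm T}=[v,B]$. With $\Delta=1+|w|^2$, the resulting intensity of $(v,w)$ on $E^\perp\times E$ is
$$
|\mathbb S^{P-1}|\,\varphi_N(v)\,\mathbb E\big[\det(\Pi_EB)^2\varphi_{P-1}(B^{\rm T}w)\big]
=\frac{|\mathbb S^{P-1}|\,(P-1)!}{(2\pi)^{(P-1)/2}}\,\varphi_N(v)\,\Delta^{-(P+1)/2}. \tag{6}
$$
Here the weight $e^{-|B^{\rm T}w|^2/2}$ changes the covariance of the columns of $B$ to $(I+ww^{\rm T})^{-1}$.

The total mass of (6) is two, because the map has two zeros. After normalization, $v$ is standard Gaussian in $E^\perp$ and $w=\xi/\chi$, where $\xi$ is standard Gaussian in $E$ and $\chi$ has density $re^{-r^2/2}$ on $r>0$. These three variables are independent. Hence
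$$
\mathbb EA_k=2\mathcal Z,\qquad \mathcal Z=\nu^P\binom NP\binom Pk\beta\gamma .
$$

Let $\mathbb E_*$ refer to the following law of a *configuration* $(G,S,v,\xi,\chi)$. The pair $(G,S)$ is uniform, and the variables above are conditioned on $v\in\mathcal N_G$ and $\xi\in\mathcal T_{S,G}$. This law is $\mathfrak G$-invariant. Call a configuration *regular* if it satisfies three conditions.

- **(R1)** The numbers $h$, $|v|^2/N$ and $|\xi|^2/N$ are within $\delta_N$ of $\tau$, $1-\alpha$ and $\alpha$. If $\nu=1$, also $|\sum_iv_i|\le N^{3/5}$.
- **(R2)** $\sum_i(e^{v_i^2/8}+e^{\xi_i^2/8})\le C_0N$, and $1/\ln N\le\chi\le\ln N$.
- **(R3)** $|\Pi_{E_{G'}}v|\ge N^{-4}$ for every face $G'$ with $P$ vertices and $E_{G'}\ne E_G$.

**Lemma 1.** *We have $N^{-1}\ln\mathcal Z\to\psi$. For a suitable constant $C_0$ and a sequence $\delta_N\to0$ with $\delta_N\ge N^{-1/4}$, a configuration is regular with probability tending to one.*

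*Proof.* Take all $\epsilon_i=1$. We have
$$
\gamma=\sqrt{P/2\pi}\int e^{-Ph^2/2}\Phi_\nu(h)^{N-P}dh,
$$
and the integrand is proportional to the density of $h$. The limiting exponent is strictly concave and is maximal at $\tau$. So $h$ concentrates at $\tau$, and
$$
N^{-1}\ln\gamma\to-\alpha\tau^2/2+(1-\alpha)\ln\Phi_\nu(\tau).
$$

Let $s_NR(s_N)=1-k/P$. Take independent $N(-s_N,1)$ variables indexed by $G$, conditioned to be positive on $G\setminus S$. Their sum has mean zero, variance at most $P$, and an independent Gaussian component of variance $k$. Its density at zero is therefore of order $N^{-1/2}$. Conditioning the sum to vanish gives the law of $\xi$, and undoing the exponential tilt gives
$$
\beta\asymp e^{Ps_N^2/2}\mathcal Q(s_N)^{P-k}.
$$
By (2), the numbers
$$
\Phi_\nu(\tau),\qquad \nu\theta_*e^{(s^2-\tau^2)/2}\mathcal Q(s),\qquad \nu\kappa(\theta_*)e^{(s^2-\tau^2)/2}
$$
equal $(1-\alpha)g_*$, $(\alpha-\rho)g_*$ and $\rho g_*$. Stirling's formula now gives the first claim.

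Conditioning on a cone preserves the law of the norm, so $|v|^2$ and $|\xi|^2$ are chi-square variables. For $\nu=1$, the cone $\mathcal N_G$ contains the line of constant vectors, so $\sum_iv_i$ is $N(0,N)$. This gives (R1).

Given $h$, the coordinates of $v$ outside $G$ are independent truncated Gaussians. The coordinates of $\xi$ on $G\setminus S$ have bounded density with respect to the product law above. Given these, the coordinates on $S$ are standard Gaussians plus a common shift, which is bounded with high probability. Chebyshev's inequality gives (R2).

Finally, with high probability the numbers $h$ and $|v_i|$, $i\notin G$, are separated by at least $N^{-3}$. Testing $v$ against the edges of $G'$ gives (R3). ∎

Let $\tilde A_k$ be (5) with the integrand multiplied by the conditional probability of regularity given $(G,S,v,w)$. Then
$$
0\le\tilde A_k\le A_k,\qquad \mathbb E\tilde A_k=(1-o(1))\,\mathbb EA_k .
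$$
Proposition 1 will follow once we prove
$$
\limsup\ \mathbb E\tilde A_k^2/(\mathbb EA_k)^2\le1. \tag{7}
$$

### B. Pairs of facets

Take two independent configurations, marking the second by primes. Independently, let $q$ be the inner product of two independent uniform unit vectors in $\mathbb R^P$. Its density is $c_P(1-q^2)^{(P-3)/2}$, with $c_P\sim\sqrt{P/2\pi}$. Define
$$
p=\frac{\langle w,w'\rangle}{\sqrt{\Delta\Delta'}},\qquad
y=\frac{v'-qv}{\sqrt{1-q^2}},\qquad
\mu=\frac{\langle v',w\rangle}{\sqrt{1-q^2}},\qquad
\mu'=\frac{\langle v,w'\rangle}{\sqrt{1-q^2}}.
$$
Put $E_0=E\cap v'^\perp$ and $\ell=\min\{P-2,|G\cap G'|+2\}$, where $G\cap G'$ is the intersection of the index sets. Let
$$
M_q=(1-q^2)^{-N/2}e^{(|v'|^2-|y|^2)/2},\qquad
\Psi=\frac{P(P-1)}{(P-\ell)(P-\ell-1)},
$$
$$
L=\sqrt\Delta\,e^{-\mu^2/2}\ \frac{|\Pi_Ev'|^2+\langle v',w\rangle^2}{P-1}\ \frac{1+|w'-\Pi_{E_0}w'|^2}{\Delta'} .
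$$
Define $E_0'$ and $L'$ by exchanging the two configurations, and set
$$
\mathcal K=M_q\,(1-q^2)^{-2}\,(1-p^2)^{-(P+2)/2}\,\Psi LL'. \tag{8}
$$
Let $\Omega$ be the event that both configurations are regular and $E\ne E'$.

**Lemma 2.** *We have $\mathbb E\tilde A_k^2/(\mathbb EA_k)^2\le\mathbb E_*[\mathcal K;\Omega]+o(1)$.*

*Proof.* We first remove the pairs with $E=E'$. Each facet contributes at most $\binom Pk$ to $A_k$, and at most two faces share a direction space. These pairs therefore contribute at most $\binom Pk/\mathcal Z$ to the ratio. For $\theta\in(0,1]$ we have $\kappa(\theta)+\theta\le\kappa(1)+1\le g_*$, and so
$$
\binom Pk\le\kappa(\theta)^{-k}\theta^{-(P-k)}g_*^P=e^{N(\psi_\theta-(1-\alpha)\ln g_*+o(1))}.
$$
Since $g_*>1$, this is $o(\mathcal Z)$ when $\theta$ is close to $\theta_*$.

If $E\ne E'$, the corresponding normals $\lambda,\lambda'$ are almost surely linearly independent. Apply Kac–Rice to the pair, with $q=\langle\lambda,\lambda'\rangle$. The density of $(F^{\rm T}\lambda,F^{\rm T}\lambda')$ is $\varphi_N(v)\varphi_N(v')M_q$. In a suitable orthonormal basis, $F^{\rm T}=[v,y,B]$, where $B$ has $P-2$ independent Gaussian columns. Since $v\perp E$,
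$$
|Fw|^2=\mu^2+|B^{\rm T}w|^2,\qquad
J_G^2=\frac{|\Pi_Ev'|^2}{1-q^2}\det(\Pi_{E_0}B)^2 .
$$
The same identities hold with the two configurations exchanged.

The weight $e^{-(|B^{\rm T}w|^2+|B^{\rm T}w'|^2)/2}$ has mean $[\Delta\Delta'(1-p^2)]^{-(P-2)/2}$. It changes the column covariance to $\Sigma=(I+WW^{\rm T})^{-1}$, where $W=[w,w']$. Under this covariance, we claim that
$$
\mathbb E\big[\det(\Pi_{E_0}B)^2\det(\Pi_{E_0'}B)^2\big]\le(P-2)!^2\,\Psi\,\det\Sigma_{E_0}\det\Sigma_{E_0'}, \tag{9}
$$
where $\Sigma_{E_0}$ is the compression of $\Sigma$ to $E_0$.

To see this, note that the cross-covariance $\Pi_{E_0}\Sigma\Pi_{E_0'}$ has rank at most $\ell$. After whitening and rotating the two matrices, only their first $\ell$ rows are correlated. Integrate out the other rows and apply Cauchy–Schwarz. A squared Gaussian determinant is a product of independent variables $\chi_j^2$, so the resulting factor is $\prod_{j=P-1-\ell}^{P-2}(j+2)/j=\Psi$. This proves (9).

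Finally, Sylvester's identity and Hadamard's inequality give
$$
\det\Sigma_{E_0}=\frac{\det(I+W^{\rm T}(I-\Pi_{E_0})W)}{\Delta\Delta'(1-p^2)}
\le\frac{\big(1+\langle v',w\rangle^2/|\Pi_Ev'|^2\big)\big(1+|w'-\Pi_{E_0}w'|^2\big)}{\Delta\Delta'(1-p^2)}.
$$
Multiplying these factors and dividing by two copies of (6) gives (8). ∎

### C. An inequality for one coordinate

For $\theta\in[0,1)$, write $\kappa=\kappa(\theta)$ and
$$
n(y,\zeta)=(2\pi)^{-1/2}e^{-(y^2+\zeta^2+2\theta y\zeta)/2}\qquad(y,\zeta\in\mathbb R).
$$
For $u+u'\ge0$ and $b\in\mathbb R$, define
$$
\begin{aligned}
g(u,u',b)={}&\int_{-u'}^un(y,b)\,dy+\theta\int_b^\infty n(u,\zeta)\,d\zeta+\theta\int_{-\infty}^bn(-u',\zeta)\,d\zeta\\
&+\kappa\int_{\mathbb R}\big(n(u,\zeta)+n(-u',\zeta)\big)\,d\zeta .
\end{aligned}
$$
For $\nu=1$ we take $u'=\infty$, so that the terms containing $n(-u',\cdot)$ vanish. The three kinds of terms will represent a coordinate outside $G'$, in $G'\setminus S'$, and in $S'$.

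**Lemma 3.** *We have $g\le g_*$. For each $\varepsilon>0$ there is $c>0$, independent of $\theta\in[0,1)$, such that*
$$
g\le g_*-c(1-\theta^2)
$$
*whenever $|b|\ge\varepsilon$, or $|u-\tau|\ge\varepsilon$, or $\nu=2$ and $|u'-\tau|\ge\varepsilon$.*

*Proof.* The identity $(\partial_\zeta-\theta\partial_y)n=-(1-\theta^2)\zeta n$ gives
$$
\partial_bg=-(1-\theta^2)\,b\int_{-u'}^un(y,b)\,dy. \tag{10}
$$
Thus $g$ is largest at $b=0$. There it equals $\Gamma(u)+\Gamma(u')-1$, where $\Gamma(\infty)=1$ and
$$
\Gamma(u)=\Phi(u)+\varphi(u)\Big(\theta R(\theta u)+\frac{\kappa}{\varphi(\theta u)}\Big).
$$
Using $R'(t)=tR(t)-1$, we obtain
$$
\Gamma'(u)=(1-\theta^2)\,\varphi(u)\,(1-m(u)),\qquad
m(u)=\theta uR(\theta u)+\frac{\kappa u}{\varphi(\theta u)}. \tag{11}
$$
The function $m$ is nonpositive for $u\le0$, and its derivative is at least $\sqrt{2\pi}\,\kappa(1)$ for $u\ge0$. The definition of $\kappa$ gives $m(\tau)=1$. Hence $\Gamma$ increases up to $\tau$ and decreases afterwards. Since $\Gamma(\tau)=\Phi(\tau)+\varphi(\tau)/\tau$, we get $g\le g_*$.

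For the strict bound, we may assume $\varepsilon\le\tau/2$. If a finite endpoint parameter $u$ or $u'$ is at distance at least $\varepsilon$ from $\tau$, integrate (11). Otherwise $[-u',u]\supset[-\tau/2,\tau/2]$, and we integrate (10) from $0$ to $\pm\varepsilon$. ∎

### D. Large overlaps

**Lemma 4.** *For every $\eta\in(0,1)$, $\mathbb E_*[\mathcal K;\ \Omega,\ \max(|q|,|p|)>\eta]\to0$.*

*Proof.* On $\Omega$, the quantities $\Psi$, $L$, $L'$ and $(1-p^2)^{-1}\le\Delta$ are at most $N^C$. If $1-q^2<N^{-10}$, then (R3) gives
$$
|y|^2\ge|\Pi_{E'}y|^2\ge\frac{N^{-8}}{2(1-q^2)},
$$
and hence $\mathcal K\le e^{-N^2/5}$. We may therefore assume $1-q^2\ge N^{-10}$, so that
$$
\mathcal K\le N^CM_q\,(1-p^2)^{-(P+1)/2}e^{-(\mu^2+\mu'^2)/2}.
$$
Fix the first configuration and integrate over the second. Of its regularity we retain only $|h'|\le C$. Fix also $\theta\in(0,1)$, to be chosen at the end.

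*The integral over $w'$.* Before restriction to the cone, $w'$ has density
$$
f(w')=\int_0^\infty r^Pe^{-r^2/2}\varphi_{P-1}(rw')\,dr .
$$
For $t\in\mathbb R$, put $\zeta=rw'-tw$. Completing the square gives
$$
r^2+t^2+|\zeta|^2=r^2\Delta'(1-p^2)+\Delta\Big(t-\frac{r\langle w,w'\rangle}\Delta\Big)^2 .
$$
Therefore
$$
f(w')(1-p^2)^{-(P+1)/2}=\frac{\sqrt\Delta}{(2\pi)^{P/2}}\int_0^\infty\!\!\int_{\mathbb R}r^Pe^{-(r^2+t^2+|\zeta|^2)/2}\,dt\,dr. \tag{12}
$$
Under the normalized integrand, $r^2\Delta'(1-p^2)$ is $\chi^2_{P+1}$ and $t$ is conditionally Gaussian. At least a fixed fraction of the integral thus comes from the set where $r^2\Delta'(1-p^2)\ge P$ and $|t|\ge r|\langle w,w'\rangle|/\Delta$. On this set, $|t|\sqrt\Delta\ge|p|\sqrt P$. At the cost of a constant factor, we may therefore replace the condition $\max(|q|,|p|)>\eta$ by
$$
|q|>\eta\qquad\text{or}\qquad|t|\,|w|\ge\eta\sqrt{P/2}. \tag{13}
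$$

Since $v\perp w$ and $v'\perp w'$, we have $\langle y,\zeta\rangle=-t\mu-qr\mu'$. Consequently,
$$
e^{-(r^2+t^2+\mu^2+\mu'^2)/2}\le e^{-\theta\langle y,\zeta\rangle}\,e^{-(1-\theta)(r^2+t^2)/2}.
$$
Changing variables from $w'$ to $rw'$ leaves the integrable weight $re^{-(1-\theta)(r^2+t^2)/2}$.

The remaining integrand is a product over coordinates, but it is integrated over a hyperplane in $\mathbb R^{G'}$. Removing the hyperplane constraint costs at most a factor $\sqrt P$. Indeed, under the normalized product law, a coordinate in $S'$ is Gaussian with variance one. The density of the signed sum of the coordinates is thus at most one.

*The integral over $v'$.* The volume element on $\mathcal N_{G'}$ is $\sqrt P\,dh'\prod_{i\notin G'}dv_i'$, and
$$
\varphi_{N-P+1}(v')M_q=(2\pi)^{-(N-P+1)/2}(1-q^2)^{-N/2}e^{-|y|^2/2}.
$$
Replace $v_i'$ by $y_i$ for $i\notin G'$. Together with the density of $q$, the powers of $1-q^2$ combine to $(1-q^2)^{-3/2}\le N^{15}$. Put
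$$
u_i=\frac{h'-qv_i}{\sqrt{1-q^2}},\qquad u_i'=\frac{h'+qv_i}{\sqrt{1-q^2}},\qquad b_i=-tw_i,
$$
with $u_i'=\infty$ when $\nu=1$. The integrand is now $\prod_in(y_i,\zeta_i)$, with the following ranges.

- For $i\notin G'$, $\zeta_i=b_i$ and $y_i\in[-u_i',u_i]$.
- For $i\in G'\setminus S'$, either $y_i=u_i$ and $\zeta_i\ge b_i$, or $y_i=-u_i'$ and $\zeta_i\le b_i$, according to the sign $\epsilon_i'$.
- For $i\in S'$, $y_i$ is the corresponding endpoint and $\zeta_i$ is unrestricted.

These are exactly the terms in the expansion of $\prod_ig(u_i,u_i',b_i)$. Summing over $(G',S')$ bounds the expectation by
$$
N^C\mathcal Z^{-1}\kappa^{-k}\theta^{-(P-k)}\sup\prod_{i=1}^Ng(u_i,u_i',b_i). \tag{14}
$$
The supremum is over regular first configurations and over $h',q,t$ satisfying (13).

*The product.* By (R1), (R2) and the Paley–Zygmund inequality, there is $c_1>0$ such that each of $|\xi_i|\ge c_1$ and $|v_i|\ge c_1$ holds for at least $c_1N$ indices. When $\nu=1$, the same is true of $|v_i-a|\ge c_1$, uniformly in $a\in\mathbb R$.

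If $|t||w|\ge\eta\sqrt{P/2}$, then $|b_i|\ge\eta c_1/2$ for $c_1N$ indices. Suppose instead that $|q|>\eta$. For $\nu=1$, we have $u_i-\tau=-q(v_i-a)/\sqrt{1-q^2}$ for some $a$. For $\nu=2$, we have $u_i-u_i'=-2qv_i/\sqrt{1-q^2}$. In every case the strict bound of Lemma 3 applies to $c_1N$ indices. Thus (14) is at most
$$
\exp\big\{N\big(\psi_\theta-\psi-c_2(1-\theta^2)+o(1)\big)\big\},
$$
where $c_2>0$ does not depend on $\theta$.

If $0<\theta_*<1$, take $\theta=\theta_*$. If $\theta_*=0$, take $\theta$ small. If $\theta_*=1$, stationarity gives $\psi_\theta-\psi=O((1-\theta)^2)$, and we take $\theta$ slightly below one. In each case the exponent is negative. ∎

### E. Small overlaps

We need a limit theorem with a sharp exponential bound. The coupling below follows Hájek [16]. We also use the Carlen–Lieb–Loss inequality [19]: for a uniform permutation $\pi$ and nonnegative functions $f_i$,
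$$
\mathbb E\prod_if_i(\pi(i))\le\prod_i\big(\mathbb Ef_i(\pi(i))^2\big)^{1/2}. \tag{15}
$$
Averaging over the signs first extends (15) to signed permutations.

**Lemma 5.** *Let $a_i,b_i\in\mathbb R^2$, $1\le i\le N$, satisfy*
$$
\frac1N\sum_ia_ia_i^{\rm T}\to I,\qquad \frac1N\sum_ib_ib_i^{\rm T}\to I,\qquad \sum_i\big(e^{c|a_i|^2}+e^{c|b_i|^2}\big)\le CN.
$$
*If $\nu=1$, assume also $\sum_ia_i=\sum_ib_i=0$. For $\pi$ uniform in $\mathfrak G$, put $X=N^{-1/2}\sum_ia_i(\pi b)_i^{\rm T}$. Then $X$ converges in law to a standard Gaussian $2\times2$ matrix. For each $\varepsilon>0$ there is $\lambda_0=\lambda_0(\varepsilon,c,C)>0$ such that, for large $N$,*
$$
\mathbb Ee^{\langle\Lambda,X\rangle}\le e^{(1+\varepsilon)|\Lambda|^2/2}\qquad\text{whenever }|\Lambda|\le\lambda_0\sqrt N.
$$

*Proof.* Let $\tilde b_i$ be independent copies of $(\pi b)_1$. Choose $\pi$ to minimize $|\tilde b-\pi b|$, breaking ties uniformly. By invariance, $\pi$ is uniform and independent of $\pi^{-1}\tilde b$. The law of large numbers for empirical measures in quadratic transport distance gives $\mathbb E|\tilde b-\pi b|^2=o(N)$.

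Define $\tilde X$ by using $\tilde b$ in place of $\pi b$. Conditioning on $\pi^{-1}\tilde b$ gives
$$
\mathbb E|X-\tilde X|^2\le CN^{-1}\mathbb E|\tilde b-\pi b|^2\to0 .
$$
Lindeberg's theorem for $\tilde X$ proves the first claim.

Put $r=b-\mathbb E\pi^{-1}\tilde b$. By Jensen's inequality, $|r|^2=o(N)$ and $\sum_ie^{c|r_i|^2/4}\le CN$. For $\nu=1$, the array $r$ is centered. We have $X=\mathbb E[\tilde X\mid\pi]+X_r$, where $X_r$ is defined using $r$ in place of $b$.

For a centered variable $z$, we have $\ln\mathbb Ee^z\le\frac12\mathbb Ez^2+\mathbb E|z|^3e^{|z|}$. Apply this using independence for $\tilde X$ and (15) for $X_r$. For small $|\Lambda|/\sqrt N$, it gives
$$
\ln\mathbb Ee^{\langle\Lambda,\tilde X\rangle}\le\big(\tfrac12+o(1)\big)|\Lambda|^2+\frac{C|\Lambda|^3}{\sqrt N},\qquad
\ln\mathbb Ee^{\langle\Lambda,X_r\rangle}\le o(1)|\Lambda|^2+\frac{C|\Lambda|^3}{\sqrt N}.
$$
Conditional Jensen and Hölder's inequality, with exponent $1+\varepsilon/2$ on the first term, finish the proof. ∎

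**Lemma 6.** *For sufficiently small $\eta>0$, $\limsup\mathbb E_*[\mathcal K;\ \Omega,\ |q|\le\eta,\ |p|\le\eta]\le1$.*

*Proof.* Put
$$
X_1=\frac{\langle v,v'\rangle}{(1-\alpha)\sqrt N},\quad
X_2=\frac{\langle\xi,\xi'\rangle}{\alpha\sqrt N},\quad
X_3=\frac{\langle\xi,v'\rangle}{\sqrt{\alpha(1-\alpha)N}},\quad
X_4=\frac{\langle v,\xi'\rangle}{\sqrt{\alpha(1-\alpha)N}}.
$$
Condition on the first configuration and on the $\mathfrak G$-orbit of the second, both regular. Since $v\perp\xi$, Lemma 5 applies to $a_i=(v_i/\sqrt{1-\alpha},\,\xi_i/\sqrt\alpha)$ and its primed counterpart, uniformly over regular configurations. For $\nu=1$ we first center $v$ and $v'$. This changes only $X_1$, by $O(N^{-3/10})$. Thus $X_1,\dots,X_4$ converge to independent standard normals.

*Step 1: the exponential factors.* By (R1) and (R2), $p=(1+o(1))X_2/\sqrt N$. Hence
$$
\mathbf 1_{|p|\le\eta}(1-p^2)^{-(P+2)/2}\ \mathbb E_q\big[M_q(1-q^2)^{-2};\ |q|\le\eta\big]
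$$
is at most the deterministic function
$$
\begin{aligned}
U_N(X_1,X_2)={}&\mathbf 1_{|X_2|\le2\eta\sqrt N}\Big(1-\frac{(1+o(1))X_2^2}N\Big)^{-(P+2)/2}\\
&\times c_P\int_{-\eta}^{\eta}(1-q^2)^{-(N-P+7)/2}
\exp\frac{(1-\alpha)\sqrt NqX_1-(1-\alpha-\delta_N)Nq^2}{1-q^2}\,dq .
\end{aligned}
$$
Locally uniformly, $U_N$ converges to
$$
U_\infty=\sqrt{\frac\alpha{1-\alpha}}\ e^{(1-\alpha)X_1^2/2+\alpha X_2^2/2},
$$
whose Gaussian mean is $1/(1-\alpha)$.

To obtain uniform integrability, substitute $z_1=(1-\alpha)\sqrt Nq/(1-q^2)$ and bound the $X_2$ factor by a Gaussian integral. This gives
$$
U_N\le C\int_{|z_1|,|z_2|\le3\eta\sqrt N}e^{z_1X_1+z_2X_2-|z|^2/(2\omega)}\,dz,
\qquad \omega=\max(\alpha,1-\alpha)+C\eta^2 .
$$
Choose $\varepsilon$, and then $\eta$, so small that $(1+\varepsilon)^2\omega<1$ and $6(1+\varepsilon)\eta\le\lambda_0$. Minkowski's inequality and Lemma 5 show that $U_N$ is bounded in $L^{1+\varepsilon}$ on regular pairs. We choose $\eta$ so that this also holds when $\delta_N$ and $C_0$ are tripled.

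Since $\Psi LL'\le N^C$ on $\Omega$, Hölder's inequality now lets us discard any event whose probability is smaller than every power of $N$.

*Step 2: the determinant factors.* All coordinates are $O(\sqrt{\ln N})$ by (R2). By the bounded differences inequality on $\mathfrak G$, outside such a negligible event,
$$
\frac{|G\cap G'|}N\to\alpha^2,\qquad
\frac{|\Pi_Ev'|^2}N\to\alpha(1-\alpha),\qquad
\frac{|\Pi_E\xi'|^2}N\to\alpha^2,\qquad
\frac{\langle\Pi_Ev',\xi'\rangle}N\to0,
$$
uniformly, and likewise with the configurations exchanged. Therefore $\Psi\to(1-\alpha)^{-2}$ and
$$
L\le\big((1-\alpha)^2+o(1)\big)\frac{\sqrt{\alpha N}}\chi\,e^{-(1-C/N)\langle v',\xi\rangle^2/(2\chi^2)}
=(1+o(1))\sqrt{2\pi}\,(1-\alpha)^{3/2}f_N(X_3).
$$
Here $f_N$ is a centered normal density, determined by $\chi$, with variance $O(N^{-1}\ln^2N)$. The same applies to $L'$, and so
$$
\Psi LL'\le(1+o(1))\,2\pi(1-\alpha)\,f_N(X_3)f_N'(X_4). \tag{16}
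$$

*Step 3: the two narrow densities.* Let $E_1$ consist of the vectors in $E$ supported on $S\setminus G'$. It lies in the lineality space of $\mathcal T_{S,G}$, so $\Pi_{E_1}\xi$ is an independent standard Gaussian vector. It is also orthogonal to $\xi'$.

By (R1), the coordinates of $v'$ outside $G'$ have a limiting variance, namely that of a Gaussian truncated to $I_\nu(\tau)$. As in Step 2, outside a negligible event,
$$
\frac{|\Pi_{E_1}v'|^2}{\alpha(1-\alpha)N}\to\sigma_0^2 \tag{17}
$$
for a constant $\sigma_0>0$. Let $z_0$ be the component of $\xi$ in the direction of $\Pi_{E_1}v'$, and define $z_0'$ symmetrically. These are independent standard normals, independent of the $\sigma$-field $\mathcal F$ generated by all the remaining variables. The variables $X_1,X_2$ are $\mathcal F$-measurable, and
$$
X_3=X_3^0+(\sigma_0+o(1))z_0,\qquad X_4=X_4^0+(\sigma_0+o(1))z_0',
$$
where $X_3^0$, $X_4^0$ and the coefficients are $\mathcal F$-measurable.

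Discard the event $\max(|z_0|,|z_0'|)>\ln N$. Within the remaining range, changing $z_0$ changes each $\xi_i^2$ by $o(1)$ and $|\xi|^2$ by at most $\ln^2N$. Let $\mathcal A\in\mathcal F$ be the event that (17) and its counterpart hold, and that the configurations with $z_0=z_0'=0$ are regular with $\delta_N$ and $C_0$ doubled. This event contains all pairs that we have not discarded. On $\mathcal A$, the actual pair is regular with tripled constants with conditional probability at least $1/2$. Hence $U_N\mathbf 1_{\mathcal A}$ is uniformly integrable.

On $\mathcal A$, integrating $f_N(X_3)f_N'(X_4)$ over $z_0,z_0'$ gives a product of two normal densities of variance $\sigma_0^2+o(1)$, evaluated at $X_3^0$ and $X_4^0$. This product is bounded. Dividing characteristic functions shows that $(X_1,X_2,X_3^0,X_4^0)$ converges to independent centered normals with variances $1,1,1-\sigma_0^2,1-\sigma_0^2$. Thus
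$$
\mathbb E_*\big[U_Nf_N(X_3)f_N'(X_4);\ \mathcal A\big]\to\frac1{1-\alpha}\cdot\frac1{2\pi}.
$$
Together with (16), this proves the lemma. ∎

Lemmas 2, 4 and 6 give (7), and Proposition 1 follows.

## IV. Results

### A. Face numbers

**Theorem 1.** *Let $F$ be a rotationally invariant $P\times N$ matrix of rank $P$, with $P/N\to\alpha\in(0,1)$. For the image of either the simplex or the cross-polytope,*
$$
\max_{1\le k\le P}\ \mathbb E\left|\frac{Z_k}{\mathbb EZ_k}-1\right|\to0 .
$$

*Proof.* Take $F$ Gaussian. It suffices to treat sequences with $k/N\to\rho$. If $\rho<\rho_c(\alpha)$, the claim follows from (3) and $Z_k\le\nu^k\binom Nk$. Assume that $\rho\ge\rho_c(\alpha)$.

Let $\mathcal C\subset\mathbb R^P$ be the normal cone of a face of $K$ with $k$ vertices, and let $\upsilon_j$ be its conic intrinsic volumes. We use the Gauss–Bonnet and Crofton formulas [20, Sec. 6.5]. They state that $2(\upsilon_1+\upsilon_3+\cdots)=1$, and that a uniform subspace of codimension two meets $\mathcal C\setminus\{0\}$ with probability $2(\upsilon_3+\upsilon_5+\cdots)$.

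The face is therefore lost under a uniform projection to $\mathbb R^{P-2}$ with probability $2\upsilon_1$. The extreme rays of $\mathcal C$ are the normals of the facets containing the face, and $2\upsilon_1$ is the sum of the internal angles of these facets at the face. Summing over faces and iterating gives
$$
Z_k(F)=\sum_{j\ge0:\ P-2j\ge k}\mathbb E\big[A_k(O_jF)\mid F\big], \tag{18}
$$
where $O_j$ is an independent uniform $(P-2j)\times P$ matrix with orthonormal rows.

Each $O_jF$ is a standard Gaussian matrix. Every limit point $\alpha'$ of $(P-2j)/N$ lies in $[\rho,\alpha]$, and $\theta_*(\alpha',\rho)\le\theta_*(\alpha,\rho)\le1$. By a subsequence argument, Proposition 1 holds uniformly for all terms of (18). Conditional Jensen now gives
$$
\mathbb E|Z_k-\mathbb EZ_k|\le\sum_j\mathbb E\big|A_k(O_jF)-\mathbb EA_k(O_jF)\big|=o(1)\,\mathbb EZ_k .\qquad\blacksquare
$$

Let $H(\rho)=-\rho\ln\rho-(1-\rho)\ln(1-\rho)$, and define
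$$
\mathcal S(\alpha,\rho)=
\begin{cases}
H(\rho)+\rho\ln\nu,&0\le\rho\le\rho_c(\alpha),\\
\psi(\alpha,\rho),&\rho_c(\alpha)\le\rho\le\alpha.
\end{cases}
$$
The two expressions agree at $\rho_c$, where $\nu\kappa(1)=\rho/(1-\rho)$. The function $\mathcal S$ is the growth rate of the mean, in a form equivalent to the angle exponents of [2], [7]. It also describes the entire face vector of a single sample.

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$
\max_{1\le k\le P}\big|N^{-1}\ln Z_k-\mathcal S(P/N,k/N)\big|\to0\quad\text{in probability.}
$$

*Proof.* Differentiating (4) and using (2) gives $\partial_\alpha\psi=-\ln\theta_*\ge0$. Lemma 1, (18) and (3) therefore prove the statement with $\mathbb EZ_k$ in place of $Z_k$. The upper bound for all $Z_k$ follows from Markov's inequality and a union bound.

For the lower bound, apply Theorem 1 on a finite grid of values $k'$ that contains $P$ and has spacing at most $\varepsilon N$. For $k\le k'$, a face with $k$ vertices lies in at most $2^{k'-k}\binom N{k'-k}$ faces with $k'$ vertices. Hence
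$$
Z_k\ge Z_{k'}\,e^{-N(H(\varepsilon)+\varepsilon\ln2)}
$$
for the nearest grid point $k'\ge k$. Let $\varepsilon\to0$ and use the continuity of $\mathcal S$. ∎

### B. Reconstruction with a fixed matrix

Let $W_k(F)$ be the probability, given $F$, that $L_1$-reconstruction exactly recovers a vector with uniformly random support of size $k$ and independent fair signs. Let $W(F)$ be the corresponding probability for the prior of [1], whose entries are independent with law $(1-\rho)\delta_0+\rho r$. We assume that $r$ is symmetric and has no atom at zero.

**Corollary 2.** *Under the assumptions of Theorem 1, $W_k(F)/\mathbb EW_k\to1$ in mean, uniformly in $k\le P$, and $W(F)/\mathbb EW\to1$ in mean. If $k\le P$ and $k/N\to\rho\in[\rho_c(\alpha),\alpha]$, then, with $\nu=2$,*
$$
N^{-1}\ln W_k(F)\to\psi(\alpha,\rho)-H(\rho)-\rho\ln2\quad\text{in probability.}
$$

*Proof.* We have $W_k=Z_k/(2^k\binom Nk)$ for $1\le k\le P$, while $W_0=1$ and $W_k=0$ for $k>P$. The quantity $W$ is a combination of the $W_k$ with deterministic nonnegative weights. Apply Theorem 1 and Corollary 1. ∎

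### C. Volume

The volume depends on the singular values of $F$ as well as on its row space. We separate the two by factoring out a Gaussian determinant, as Paouris, Pivovarov and Zinn did for projections of the cube [21].

**Theorem 2.** *Let $F$ be standard Gaussian, with $P/N\to\alpha\in(0,1)$. For $\nu=1,2$,*
$$
\ln\frac{\mathrm{vol}\,K}{\mathbb E\,\mathrm{vol}\,K}\to N\Big(-\frac{\sigma^2}2,\ \sigma^2\Big)\quad\text{in law},\qquad\sigma^2=-\tfrac12\ln(1-\alpha).
$$
*If instead $F$ has uniformly random orthonormal rows and $\nu=2$, then $\mathrm{vol}\,K/\mathbb E\,\mathrm{vol}\,K\to1$ in mean.*

*Proof.* The volume is a constant multiple of $\sum hJ_G$, summed over facets, where $h$ is the signed distance of the facet from the origin. Up to a constant, $J_G$ is the integrand of (5) at $w=0$. The normalized intensity of $v$ is thus unchanged, and $\mathbb E_*|h-\tau|\to0$.

Put $\mathcal V=\mathrm{vol}\,K/\mathbb E\,\mathrm{vol}\,K$. Let $\tilde{\mathcal V}$ be the sum of $J_G$ over the facets whose vector $v$ satisfies the regularity conditions, divided by $\mathbb E\sum J_G$. Then $\mathbb E|\mathcal V-\tilde{\mathcal V}|\to0$.

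We bound $\mathbb E\tilde{\mathcal V}^2$ by the computation of Section III with $w=w'=0$. Pairs with $E=E'$ contribute at most $e^{-N\psi(\alpha,\alpha)+o(N)}\to0$, because normalized moments of Gaussian determinants grow polynomially. For the other pairs, the kernel (8) becomes
$$
M_q(1-q^2)^{-2}\,\Psi\,\frac{|\Pi_Ev'|^2\,|\Pi_{E'}v|^2}{(P-1)^2}.
$$
For $|q|>\eta$, the integral over $v'$ in Lemma 4 gives (14) with $k=P$, $\theta=0$ and $b_i=0$. This tends to zero by Lemma 3. For $|q|\le\eta$, Step 2 of Lemma 6 shows that the product of the last two factors tends to one. Step 1, without the factor involving $X_2$, then gives
$$
\limsup\mathbb E\tilde{\mathcal V}^2\le(1-\alpha)^{-1/2}. \tag{19}
$$

The polar decomposition of $F$ gives $\mathcal V=\mathcal DY$ with independent factors of mean one. Here $\mathcal D$ is the normalized value of $\det(FF^{\rm T})^{1/2}$, and $Y$ is the normalized volume of the orthogonal projection. For $\nu=1$, we first restrict $F$ to the hyperplane parallel to the simplex.

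Up to normalization, $\mathcal D$ is a product of independent chi variables with $n,n-1,\dots,n-P+1$ degrees of freedom, where $n$ is $N$ or $N-1$. Hence
$$
\ln\mathcal D\to N(-\sigma^2/2,\sigma^2),\qquad \mathbb E\mathcal D^2\to(1-\alpha)^{-1/2},\qquad \sup_N\mathbb E\mathcal D^4<\infty .
$$
For each fixed $M$,
$$
\mathbb E[\tilde{\mathcal V}\mathcal D]\ge\mathbb E[\mathcal V\min(\mathcal D,M)]-o(1)=\mathbb E[\mathcal D\min(\mathcal D,M)]-o(1).
$$
Letting $M\to\infty$ and using (19) gives $\mathbb E(\tilde{\mathcal V}-\mathcal D)^2\to0$. Therefore $\mathbb E|Y-1|=\mathbb E|\mathcal V-\mathcal D|\to0$, which proves both claims. ∎

### D. Consideration

For the cross-polytope at $\alpha=1/2$, equation (2) gives $\tau\approx0.877$ and $\rho_c\approx0.193$, in agreement with [1]. Corollary 1 shows that a typical image has $e^{(0.608\ldots+o(1))N}$ facets. By duality, this is also the number of vertices of a typical central section of the cube of half its dimension.

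The critical relation appears in the proof through the factor $1-\theta^2$ in (10) and (11). The first moment selects $\theta=\theta_*$, and $\theta_*<1$ precisely in the failure phase. Lemma 3 is therefore strict exactly where the trivial argument based on (3) is unavailable. The choice of $\theta$ at the end of Lemma 4 also covers the boundary, so Theorem 1 holds inside the transition window.

The results have several limits. The convergence in Theorem 1 is uniform in $k$, but simultaneous control of all $k$ is proved only at the exponential scale of Corollary 1. We obtain no rate of convergence. The proof uses rotational invariance and does not cover $\alpha=0$ or $\alpha=1$.

## V. Summary

For rotationally invariant images of the simplex and the cross-polytope with $P/N\to\alpha\in(0,1)$, each face number is asymptotically equal to its expectation. The classical angle formulas thus describe an individual random polytope on both sides of the reconstruction limit. In compressed sensing, they give the success probability of one typical matrix for signals with random support and symmetric signs, including when that probability is exponentially small. For Gaussian matrices, the volume retains log-normal fluctuations, which to leading order come entirely from the singular values.
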